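\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ps}{\theta^{PS}}
\newcommand{\bth}{\overline{\theta}}
\newcommand{\alg}{\texttt{P-FedAvg}}
\DeclareMathOperator{\med}{med}

\title{Performative Federated Learning under Average Sensitivity:\\ Sharp Bounds on the Cost of Large Cohorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative federated learning, a unique stable model exists as soon as the \emph{average} sensitivity of the clients is below a threshold. The convergence guarantees for performative \texttt{FedAvg}, however, depend on the \emph{most} sensitive client. We ask what the algorithm achieves when only the average is bounded. We show that it still converges at rate $\mathcal O(1/T)$, in probability and uniformly over all populations, but that sampling more clients now makes it much slower. Suppose that $K$ clients take $E\ge2$ local steps per round, and that the average sensitivity is at most a fraction $\rho$ of the threshold. For large $T$, the best non-increasing step-size schedule has worst-case median squared error
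\[
\frac1T\exp\Big((c_E+o(1))\frac{\rho}{1-\rho}K^{1-1/E}\Big),\qquad c_E=\frac{\pi/E}{\sin(\pi/E)}.
\]
Reaching a small fixed accuracy takes $(1-\rho)^{-(c_E+o(1))K^{1-1/E}}$ steps. If the sensitivities have a bounded $q$-th moment with $q>1$, it takes $\Theta(K^{(E-q)_+/(E(q-1))})$ steps. A server step size of $K$ removes the penalty.
\end{abstract}

\section{Introduction}

A deployed model often changes the data on which it is next trained. Loan applicants adjust their profiles to a scoring rule, and users who are served badly stop using a product. \emph{Performative prediction} \cite{perdomo} describes this feedback by letting the data distribution depend on the model. It measures the strength of the feedback by a Lipschitz constant, called the sensitivity.

Jin, Yin, Chen, Sun, Zhang, Liu and Liu \cite{jin} brought this model to federated learning (FL). Each client $i$ has its own sensitivity $\epsilon_i$. In their algorithm \alg{}, clients deploy and update local models for $E$ steps, after which the server averages a sampled cohort of $K$ of them. As in \cite{lyw}, a unique performative stable (PS) solution exists whenever the average sensitivity $\overline\epsilon$ is small enough. A federation can therefore include clients that would be unstable alone. The convergence theorems do not share this feature: their step sizes shrink, and their constants grow, polynomially in $\epsilon_{\max}=\max_i\epsilon_i$. Among $N$ equally weighted clients, $\epsilon_{\max}$ may be as large as $N\overline\epsilon$, and it may belong to a client that the server has never met. We therefore ask:
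\begin{center}
\emph{How fast is \alg{} when only the average sensitivity is bounded?}
\end{center}

Three difficulties arise. 1) \emph{No second moment:} the worst-case mean squared error is infinite after one round, so the usual descent and consensus lemmas are unavailable. 2) \emph{No safe step size:} every positive step size is too large for some allowed client. 3) \emph{Many schedules:} a population that defeats one step size can be harmless at another, so a lower bound has to account for all scales of step size together.

We determine the worst-case behavior of the algorithm, including the leading constants in the exponents. Our findings are the following.
\begin{itemize}
\item \alg{} converges at rate $\mathcal O(1/T)$ in every moment of order below $1/E$. Neither the step sizes nor the constants depend on $\epsilon_{\max}$, on $N$ or on the dimension (Theorem~\ref{thm:rate}). The growth conditions on noise and heterogeneity used in \cite{jin,lyw} are not needed. No moment of order above $1/E$ has such a bound.
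\item The price is a factor $\exp(\Theta(K^{1-1/E}))$, which no choice of non-increasing step sizes avoids. We find the exact constant in the exponent, both for the long-run error (Theorem~\ref{thm:long}) and for the time to reach a fixed accuracy (Theorem~\ref{thm:burn}). In contrast, the bounds of \cite{jin} improve as $K$ grows.
\item Under a bound on the $q$-th moment of the sensitivities, the price is a power of $K$, which we identify (Theorem~\ref{thm:mom}). It disappears exactly when $q\ge E$.
\item If the clients take steps $K$ times smaller and the server adds their updates, the penalty vanishes. With equal weights, the leading term of the error becomes $\mathcal O(1/(KT))$.
\end{itemize}

\subsection{Related Works}

\textbf{Performative Prediction.}
Stochastic gradient methods for finding stable points were analyzed in \cite{mendler,dx}. We borrow from Drusvyatskiy and Xiao \cite{dx} the idea of treating the algorithm as a perturbation of one that runs on the static distribution at the PS solution. The closest works are \cite{jin} and its decentralized predecessor \cite{lyw}, which introduced the average-sensitivity threshold. Both prove $\mathcal O(1/T)$ mean square bounds with step sizes restricted by $\epsilon_{\max}$. Our hard instances are versions of their Gaussian mean estimation example. Later federated work treats performative optimality \cite{profl} and bilevel objectives \cite{qian}. We know of no earlier guarantee for \alg{} that is uniform over populations with a given average sensitivity.

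\textbf{Federated Learning.}
The two sampling schemes that we use were analyzed for static data in \cite{li20}. Upper bounds for \texttt{FedAvg} typically improve with the cohort size \cite{li20,scaffold,wang26}, and the sharp lower bounds of \cite{glasgow} concern uniformly smooth clients. Using separate client and server step sizes is standard \cite{scaffold}; our contribution on that point is to show that it removes the penalty found here. Charles et al.\ \cite{charles} observed experimentally that catastrophic training failures become more frequent in larger cohorts. They attributed this to the greater chance of sampling a misaligned client, and prevented it by clipping. Clipping under heavy-tailed gradient noise in FL is analyzed in \cite{fat}. Our lower bounds establish an effect of this kind in the performative model.

\textbf{Multiplicative Noise and Untuned Step Sizes.}
Random linear recursions have power-law tails \cite{kesten}, which has been used to explain heavy tails in SGD and decentralized SGD \cite{hm,gurb}. It is also known, for example in population biology, that averaging decaying random products can produce a growing one \cite{jy}. This is the mechanism behind our lower bounds. Finally, a prescribed SGD schedule that starts above the inverse smoothness constant can incur a factor exponential in that constant \cite{mb,yang}. Our results differ in that they optimize over schedules, and the resulting factor stays bounded as $\epsilon_{\max}\to\infty$.

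\section{Problem Formulation}

\subsection{System Settings and Objectives}

There are $N$ clients with weights $p_i>0$, $\sum_ip_i=1$. When $\theta\in\mathbb R^m$ is deployed at client $i$, that client's data follow $\mathcal D_i(\theta)$. For a loss $\ell$, let
\[
f(\theta;\tilde\theta):=\sum_{i=1}^Np_i\,\Ex_{Z\sim\mathcal D_i(\tilde\theta)}\,\ell(\theta;Z).
\]
The goal is to find the PS solution, defined by $\ps=\arg\min_\theta f(\theta;\ps)$. Gradients are taken in the first argument, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Key Assumptions}

Throughout, we fix $0<\mu\le L$, $\rho\in(0,1)$, $\sigma,D>0$ and an integer $E\ge2$. Unspecified constants may depend on these six parameters.

\begin{assumption}[Strong Convexity]\label{a1}
For every $\tilde\theta$, the function $f(\cdot\,;\tilde\theta)$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}[Smoothness]\label{a2}
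$\|\nabla\ell(\theta;z)-\nabla\ell(\theta';z')\|\le L(\|\theta-\theta'\|+\|z-z'\|)$.
\end{assumption}

\begin{assumption}[Average Sensitivity]\label{a3}
There are $\epsilon_i\ge0$ with $\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\epsilon_i\|\theta-\theta'\|$. The normalized sensitivities $\lambda_i:=L\epsilon_i/\mu$ satisfy $\sum_ip_i\lambda_i\le\rho$.
\end{assumption}

Under these three assumptions, the map $\tilde\theta\mapsto\arg\min_\theta f(\theta;\tilde\theta)$ is a contraction \cite{jin,lyw}. So $\ps$ exists and is unique, and $\nabla f(\ps;\ps)=0$.

\begin{assumption}[Noise at the Solution and Initial Error]\label{a4}
For every $i$, $\Ex_{Z\sim\mathcal D_i(\ps)}\|\nabla\ell(\ps;Z)\|^2\le\sigma^2$. The initial model satisfies $\|\bth^0-\ps\|\le D$.
\end{assumption}

The noise condition follows from the variance and heterogeneity assumptions of \cite{jin}, evaluated at the single point $\ps$. We write $\mathcal P$ for the class of all instances that satisfy Assumptions \ref{a1}--\ref{a4}, with any number of clients and in any dimension. For $q>1$ and a fixed $Q>0$, the subclass $\mathcal P_q$ also requires $\sum_ip_i\lambda_i^q\le Q$.

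\subsection{The \alg{} Algorithm}

The algorithm runs for $R\ge1$ rounds, that is, for $T=RE$ steps. Round $r\in\{0,\dots,R-1\}$ consists of the steps $\mathcal T_r:=\{rE,\dots,rE+E-1\}$. In each round the server draws a fresh cohort $\mathcal S_r$ of size $K$ in one of two ways.
\begin{enumerate}
\item (\textbf{Scheme I}) It makes $K$ independent draws from $(p_i)$. Sums over $\mathcal S_r$ count multiplicity.
\item (\textbf{Scheme II}) It draws a uniform $K$-subset. Here we restrict the classes to $p_i=1/N$ and $N\ge K$.
\end{enumerate}
Each client starts from $\theta_i^{rE}=\bth^{rE}$, and the clients sample independently. With a server step size $\alpha\in[1,K]$, the updates are
\begin{align*}
\theta_i^{t+1}&=\theta_i^t-\frac{\eta_t}{\alpha}\nabla\ell(\theta_i^t;Z_i^t),\qquad Z_i^t\sim\mathcal D_i(\theta_i^t),\quad t\in\mathcal T_r,\\
\bth^{(r+1)E}&=\bth^{rE}+\frac\alpha K\sum_{i\in\mathcal S_r}\big(\theta_i^{(r+1)E}-\bth^{rE}\big).
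\end{align*}
The local models are then reset. The case $\alpha=1$ is \alg{} as defined in \cite{jin}, and we take $\alpha=1$ unless we say otherwise. All results hold for both schemes.

A schedule is \emph{admissible} if it is deterministic and $1/(2EL)\ge\eta_0\ge\eta_1\ge\dots\ge0$. It may depend on $K$, on $T$ and on the fixed parameters. The step-size conditions in the proofs of \cite{jin} imply admissibility.

\subsection{Measuring the Error}

The mean squared error cannot be used on $\mathcal P$.

\begin{proposition}[No Uniform Moments above $1/E$]\label{prop:inf}
For every $s>1/E$, every $K$ and $T$, and every admissible schedule with $\eta_{E-1}>0$, we have $\sup_{\mathcal P}\Ex\|\bth^T-\ps\|^s=\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:low}. We therefore use the median, $\med X:=\inf\{x:\Pr(X\le x)\ge1/2\}$, and define
\[
\mathcal E_T(K):=\inf_{\text{admissible }\eta}\ \sup_{\mathcal P}\ \med\|\bth^T-\ps\|^2,\qquad
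T_\varepsilon(K):=\min\{T:\mathcal E_T(K)\le\varepsilon\}.
\]
We define $T^{(q)}_\varepsilon(K)$ in the same way, with $\mathcal P_q$ in place of $\mathcal P$. The choice of the median is not essential. Our upper bounds hold at any fixed confidence level, and our lower bounds hold with probability at least $0.8$.

\begin{example}\label{ex}
Take noiseless mean estimation: $\ell(\theta;z)=(\theta-z)^2/2$, and $\mathcal D_i(\theta)$ is the point mass at $\epsilon_i\theta$. Among $N=10^4$ equally weighted clients, one has $\epsilon_i=9000$ and the rest have $\epsilon_i=0$, so $\overline\epsilon=0.9$. Use Scheme II with $E=5$ and the constant step size $\eta=1/9000$. Each round multiplies the error by an independent factor whose logarithm has mean
\[
5\log(1-\eta)+\frac KN\log\Big(1+\frac1K\Big[\Big(\frac{2-\eta}{1-\eta}\Big)^5-1\Big]\Big).
\]
This is about $-2.1\times10^{-4}$ for $K=1$ and about $+13.2\times10^{-4}$ for $K=20$. The algorithm converges almost surely with one client per round, and diverges almost surely with twenty.
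\end{example}

A smaller step size repairs this example, but it is then vulnerable to a rarer and more sensitive client. The next section determines how this contest between schedule and population ends.

\section{Convergence Analysis}

We begin with the intuition, taking $\mu=1$. A client with $\lambda\eta=xK^{1/E}$ multiplies its error by about $Kx^E$ in one round. After averaging, the server's error is multiplied by about $1+x^E$. Assumption~\ref{a3} allows a fraction $\rho/\lambda$ of such clients, so a cohort contains one with probability about $K\rho/\lambda$. Per unit of $\sum_t\eta_t$, the logarithm of the error therefore gains
\[
\rho K^{1-1/E}\phi(x),\qquad\text{where}\quad\phi(x):=\frac{\log(1+x^E)}{Ex},
\]
while strong convexity removes only $1$. Since $\phi$ vanishes at $0$ and at $\infty$, a given $\lambda$ harms only a limited range of step sizes. A schedule must protect itself by spreading $\sum_t\eta_t$ over order $K^{1-1/E}$ scales of step size, and $T$ steps provide only about $\log T$ useful scales.

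\textbf{Constants.} With $\mathrm B$ the Beta function and $0<s<1/E$, set
\[
k:=K^{1-1/E},\qquad c_E:=\int_0^\infty\phi(x)\frac{dx}x=\frac{\pi/E}{\sin(\pi/E)},
\]
\[
I_s(n):=\frac1E\sum_{j=2}^E\binom Ej^{1/j}\mathrm B\Big(1-\frac1j,\frac1j-s\Big)\,n^{1-1/j}.
\]
The term $j=E$ dominates for large $n$, so the reflection formula gives
\begin{equation}\label{eq:lim}
\lim_{s\downarrow0}\ \lim_{K\to\infty}I_s(K)/k=c_E.
\end{equation}

\subsection{Convergence under Average Sensitivity}

Let $\nu:=\frac1K+(1-\frac1K)\sum_ip_i^2$ for Scheme I and $\nu:=\frac1K$ for Scheme II. In both cases $\nu\le1$.

\begin{theorem}[Uniform Rate]\label{thm:rate}
Let $0<s<1/E$, $\beta>1/2$ and $\delta>0$. There are $\gamma,C,c>0$, depending only on $s,\beta,\delta$ and the fixed parameters, such that the schedule $\eta_t=\frac{\beta}{(1-\rho)\mu(t+\gamma)}$ is admissible and
\[
\Big(\Ex\|\bth^T-\ps\|^s\Big)^{2/s}\le C\Big(\frac\nu T+\frac1{T^{1+c}}\Big)\exp\Big((1+\delta)\frac{2\beta\rho}{1-\rho}\,I_s(K/\alpha)\Big)
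\]
for all $K$ and $T$, all $\alpha\in[1,K]$ and all instances in $\mathcal P$.
\end{theorem}

The proof uses the scale invariance of the $1/t$ schedule. Over the whole run, the extra growth caused by client $i$ is at most a fixed multiple of $p_i\lambda_i$, however large $\lambda_i$ is. Only the average sensitivity remains after summing over the clients.

\subsection{The Exact Cost of Large Cohorts}

For $\alpha=1$, the exponential factor is necessary. The $1/t$ schedule attains the optimal exponent as $\beta\downarrow1/2$.

\begin{theorem}[Long-Run Error]\label{thm:long}
As $K\to\infty$, both $\liminf_{T\to\infty}T\mathcal E_T(K)$ and $\limsup_{T\to\infty}T\mathcal E_T(K)$ are of the form
\[
\exp\Big((c_E+o(1))\frac\rho{1-\rho}K^{1-1/E}\Big).
\]
\end{theorem}

Even a fixed accuracy takes stretched-exponential time. The constant is different, and it is attained by a schedule that decays slightly more slowly than $1/t$.

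\begin{theorem}[Time to a Fixed Accuracy]\label{thm:burn}
Let $\zeta_*:=c_E\log\frac1{1-\rho}$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, $\limsup_{K\to\infty}k^{-1}\log T_\varepsilon(K)\le\zeta_*$.
\item[(ii)] For every $\zeta\in(0,\zeta_*)$ there are $\varepsilon_0,C>0$ such that the following holds for all large $K$. For every $T\le e^{\zeta k}$ and every admissible schedule, some instance in $\mathcal P$ has
\[
\Pr\big(\|\bth^T-\ps\|^2\ge\varepsilon_0\big)\ge0.9 .
\]
The instance is one-dimensional and noiseless, and it can have any number $N\ge C(K+K^{1/E}T)$ of equally weighted clients.
\end{enumerate}
Hence $T_\varepsilon(K)=(1-\rho)^{-(c_E+o(1))K^{1-1/E}}$, where $o(1)$ vanishes as $K\to\infty$ and then $\varepsilon\to0$.
\end{theorem}

\subsection{Sensitivities with Higher Moments}

The penalty persists when the sensitivities have bounded variance, provided $E\ge3$.

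\begin{theorem}[Bounded $q$-th Moment]\label{thm:mom}
Let $q>1$. For every sufficiently small fixed $\varepsilon>0$, as $K\to\infty$,
\[
T^{(q)}_\varepsilon(K)=\Theta(K^\vartheta),\qquad\vartheta:=\frac{(E-q)_+}{E(q-1)}.
\]
The implied constants may depend on $q$, $Q$ and $\varepsilon$.
\end{theorem}

All upper bounds are proved in Appendix~\ref{app:up}, and all lower bounds in Appendix~\ref{app:low}.

\subsection{Discussions on the Algorithm}

\textbf{Choice of $K$.}
For $K=1$, Theorem~\ref{thm:rate} gives $T_\varepsilon=\mathcal O(1/\varepsilon)$ for every population size. For large $K$ and $N\gg K$ equally weighted clients, Theorem~\ref{thm:burn}(ii) shows that order $\min\{N/K^{1/E},e^{\zeta k}\}$ steps are necessary. This does not contradict \cite{jin}, where the step sizes are chosen with knowledge of $\epsilon_{\max}$. It shows that this knowledge is essential to the conclusion that larger cohorts need fewer steps.

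\textbf{Choice of $E$.}
The time to a fixed accuracy stays bounded in $K$ if and only if the sensitivities have at least $E$ bounded moments. With bounded variance, two local steps cause no growth in $K$, while five cost a factor of order $K^{3/5}$.

\textbf{Choice of the server step size.}
Theorem~\ref{thm:rate} depends exponentially only on $K/\alpha$. With $\alpha=K$, the median squared error is $\mathcal O(\nu/T+T^{-1-c})$ uniformly over $\mathcal P$ and $K$. This requires no clipping and no knowledge of any individual $\epsilon_i$.

\textbf{Scope of the lower bounds.}
They concern the final iterate and schedules fixed in advance, and the hard population depends on the schedule and on $T$. They do not cover step sizes that adapt to the observed updates. All asymptotics keep $E$ fixed.

\section{Conclusion}

The average sensitivity, which guarantees that a stable model exists, also guarantees that \alg{} finds it at rate $\mathcal O(1/T)$ in probability. Under this assumption alone, however, local deployments and model averaging together make large cohorts costly. We determined the cost exactly at the level of the exponent, described how it falls under higher moment bounds, and showed that a server step size removes it. It remains open whether adaptive client step sizes can remove it while the server keeps plain averaging.

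\appendix

\section{Proof of the Upper Bounds}\label{app:up}

\subsection{Additional Notation}

In both appendices we divide the loss by $\mu$ and multiply the step sizes by $\mu$, rescaling $L$ and $\sigma$ accordingly. Thus $\mu=1\le L$ and $\lambda_i=L\epsilon_i$.

Let $u_r:=\bth^{rE}-\ps$ and $\tau_r:=\sum_{t\in\mathcal T_r}\eta_t$. Fix $s\in(0,1/E)$ and put $\varphi(y):=(1+y)^s-1$ for $y\ge0$. This function is increasing and concave, with $\varphi(0)=0$. Hence it is subadditive, and $\varphi(cy)\le c\varphi(y)$ for $c\ge1$. Also $\varphi(y)\le\min\{sy,y^s\}$. Define
\[
g_r(\lambda):=\frac Ks\,\varphi\Big(\frac\alpha K\Big[\prod_{t\in\mathcal T_r}\Big(1+\frac{\lambda\eta_t}\alpha\Big)-1\Big]\Big),\qquad
\overline g_r:=\sum_ip_i\,g_r(\lambda_i),
\]
\[
\Psi_n(x):=\frac n{sE}\sum_{j=2}^E\varphi\Big(\binom Ej\frac{x^j}n\Big).
\]
By Markov's inequality, $\med\|u_R\|^2\le(2\Ex\|u_R\|^s)^{2/s}$, so it suffices to bound $s$-th moments.

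\subsection{Key Lemmas}

\begin{lemma}[Fractional Descent]\label{lem:descent}
Let $\omega\in(0,1)$ and $\chi:=\frac{1+\omega}{1-\omega}$. There are $\tau_*\in(0,\frac1{2L}]$ and $C_*>0$, depending only on $\omega,L,\sigma$, with the following property. Suppose that the step sizes are positive and non-increasing, with $E\eta_0\le\tau_*$. Put
\[
a_r^2:=C_*\tau_r(\nu+\tau_r),\qquad v_r:=\Ex(\|u_r\|^2+a_r^2)^{s/2}.
\]
Then every instance in $\mathcal P$ satisfies
\[
v_{r+1}\le\exp\big(s[\chi\overline g_r-(1-\omega)\tau_r]\big)\,v_r+s\tau_ra_r^s .
\]
\end{lemma}

\begin{lemma}[Growth from Local Deployments]\label{lem:psi}
\leavevmode
\begin{enumerate}
\item[(a)] $\Psi_n$ is increasing, $\Psi_n(x)\le\sum_{j=2}^E\binom Ejx^j$, and $\int_0^\infty\Psi_n(x)x^{-2}dx=I_s(n)$.
\item[(b)] For non-increasing step sizes, $g_r(\lambda)\le\lambda\tau_r+\alpha E\,\Psi_{K/\alpha}(\lambda\eta_{rE}/\alpha)$.
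\item[(c)] If moreover $\alpha=1$ and $\lambda\eta_{rE}\ge E/\omega$ with $\omega\in(0,1)$, then $g_r(\lambda)\le(1+\omega)E\,\Psi_K(\lambda\eta_{rE})$.
\end{enumerate}
\end{lemma}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\beta_0:=\beta/(1-\rho)$. Choose $\omega$ so small that $\chi\le1+\delta$ and $\beta':=\beta_0(1-\omega-\chi\rho)>1/2$. Choose $c\in(0,1]$ with $(1+c)/2<\beta'$, and $\gamma\ge E$ with $E\beta_0/\gamma\le\tau_*$. Write $t_r:=rE+\gamma$ and $\Psi:=\Psi_{K/\alpha}$. Since $\Psi$ is increasing and $t_0\ge E$, every $\lambda\ge0$ satisfies
\[
\sum_{r\ge0}\alpha E\,\Psi\Big(\frac{\lambda\beta_0}{\alpha t_r}\Big)\le\alpha\int_0^\infty\Psi\Big(\frac{\lambda\beta_0}{\alpha t}\Big)dt=\lambda\beta_0I_s(K/\alpha).
\]
We also have $\sum_{j=r}^{R-1}\tau_j\ge\beta_0\log(t_R/t_r)$. Lemma~\ref{lem:psi}(b) and Assumption~\ref{a3} now give
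\[
\sum_{j=r}^{R-1}[\chi\overline g_j-(1-\omega)\tau_j]\le\chi\rho\beta_0I_s(K/\alpha)-\beta'\log(t_R/t_r).
\]
Unrolling Lemma~\ref{lem:descent}, we obtain
\[
v_R\le e^{s\chi\rho\beta_0I_s(K/\alpha)}\Big[v_0\Big(\frac{t_0}{t_R}\Big)^{s\beta'}+\sum_{r<R}s\tau_ra_r^s\Big(\frac{t_{r+1}}{t_R}\Big)^{s\beta'}\Big].
\]
Let $e_R:=\nu/t_R+t_R^{-1-c}$. We have $v_0\le C$, $t_{r+1}\le2t_r$, $\tau_r\le C/t_r$ and $a_r^2\le Ce_R(t_R/t_r)^{1+c}$. The bracket is therefore at most
\[
Ce_R^{s/2}\Big(1+\sum_{r<R}\frac1{t_r}\Big(\frac{t_r}{t_R}\Big)^{s(\beta'-(1+c)/2)}\Big)\le C'e_R^{s/2},
\]
because the exponent is positive. Raise the bound to the power $2/s$ and use $t_R\ge T$.
\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:long}]
Theorem~\ref{thm:rate} gives
\[
\log(T\mathcal E_T(K))\le C+(1+\delta)\frac{2\beta\rho}{1-\rho}I_s(K)
\]
for all $T$, with $C$ independent of $K$. Divide by $k$ and let $K\to\infty$. Then let $\delta\downarrow0$, $\beta\downarrow1/2$ and $s\downarrow0$, and use \eqref{eq:lim}.
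\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:burn}(i)]
Fix $\kappa>\log\frac1{1-\rho}$ and $B>0$. Choose $\omega$ so small that
\[
\Gamma:=(1-\omega)(1-e^{-\kappa})-\chi(1+\omega)\rho>0.
\]
Let $I:=I_s(K)$, which tends to infinity with $K$, and let $\Psi:=\Psi_K$. Define
\[
R:=\lceil e^{\kappa I}\rceil,\qquad t_r:=(r+1)E,\qquad F(t):=B(t/t_R)^{1/I},\qquad\eta_t:=F'(t+E).
\]
For $I>1$, the function $F'(t)=F(t)/(It)$ decreases from $\infty$ to $0$. Since $\eta_0\le B/(IE)\to0$, Lemma~\ref{lem:descent} applies for large $K$. Comparing sums with integrals gives
\begin{equation}\label{eq:mass}
\sum_{j=0}^{R-1}\tau_j\ge B(1-e^{-\kappa}),\qquad\sum_{j=r}^{R-1}\tau_j\le\eta_0+B-F(t_r).
\end{equation}

Fix $\lambda>0$. Define $t^*$ by $\lambda F'(t^*)=E/\omega$, and put $F^*:=\min\{F(t^*),B\}$. Apply Lemma~\ref{lem:psi}(c) to the rounds with $t_r\le t^*$, and Lemma~\ref{lem:psi}(b) to the others. By \eqref{eq:mass} and monotonicity,
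\[
\sum_{r<R}g_r(\lambda)\le\lambda(\eta_0+B-F^*)+(1+\omega)\int_0^{t_R}\Psi(\lambda F'(t))\,dt.
\]
The substitution $x=\lambda F'(t)$ gives $|dt|=\frac{\lambda F(t)}{I-1}x^{-2}|dx|$. On $(0,t_R]$ we have $F(t)\le B$, and $F(t)\le F^*$ wherever $x\ge E/\omega$. By Lemma~\ref{lem:psi}(a), the integral is at most
\[
\frac\lambda{I-1}\Big(F^*I+B\int_0^{E/\omega}\frac{\Psi(x)}{x^2}dx\Big)\le\frac\lambda{I-1}(F^*I+BC_\omega),
\]
where $C_\omega$ does not depend on $K$. Hence $\sum_{r<R}g_r(\lambda)\le\lambda B(1+\omega+o(1))$ as $K\to\infty$, uniformly in $\lambda$. It follows that $\sum_{r<R}\overline g_r\le\rho B(1+\omega+o(1))$.

Unrolling Lemma~\ref{lem:descent} now gives, uniformly over $\mathcal P$,
\[
v_R\le e^{-sB(\Gamma-o(1))}v_0+e^{s\chi\rho B(1+\omega+o(1))}(B+\eta_0)\,a_0^s\le e^{-sB\Gamma}D^s+o(1),
\]
since $a_0\to0$. Choose $B$ with $e^{-sB\Gamma}D^s<\varepsilon^{s/2}/2$. Then $T_\varepsilon(K)\le E\lceil e^{\kappa I_s(K)}\rceil$ for all large $K$. Let $\kappa\downarrow\log\frac1{1-\rho}$ and $s\downarrow0$, and use \eqref{eq:lim}.
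\end{proof}

\begin{proof}[Upper bound in Theorem \ref{thm:mom}]
By Jensen's inequality, all moments of the $\lambda_i$ of order at most $q$ are bounded. We may therefore assume $q\le E$. Take $s=1/(2E)$ and the constant step size $\eta=cK^{-\vartheta}$, with $c\le1$.

In the sum defining $\Psi_K$, use $\varphi(y)\le y$ for $j\le q$, and $\varphi(y)\le\min\{y,y^s\}\le y^{q/j}$ for $j>q$. With $\tau=E\eta$, Lemma~\ref{lem:psi}(b) gives
\[
\overline g_r\le\rho\tau+C\big(\eta^2+K^{1-q/E}\eta^q\big)\le\big(\rho+C(c+c^{q-1})\big)\tau .
\]
For small $\omega$ and $c$, Lemma~\ref{lem:descent} yields $v_{r+1}\le e^{-s(1-\rho)\tau/2}v_r+s\tau a_0^s$, where $a_0^2\le Cc$. Thus
\[
v_R\le Ce^{-s(1-\rho)\eta T/2}+Cc^{s/2}.
\]
This is below $\varepsilon^{s/2}/2$ if $c$ is a small constant and $T$ is a large constant multiple of $K^\vartheta$.
\end{proof}

\subsection{Deferred Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
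Set $\iota:=\omega/22$, $\tau_*:=\iota/L^2$ and $C_*:=(L\sigma/\iota)^2$. We condition on the history before round $r$ and drop the index $r$. Write
\[
V(x):=(\|x\|^2+a^2)^{1/2},\qquad V:=V(u),\qquad G:=L\|u\|+\sigma,\qquad |Y|_2:=(\Ex\|Y\|^2)^{1/2}.
\]
The function $V(\cdot)$ is $1$-Lipschitz. Our choices of $\tau_*$ and $C_*$ give
\begin{equation}\label{eq:small}
L\tau\le\iota,\qquad L\tau G\le2\iota V,\qquad L\tau\|u\|+\tau\sigma\sqrt\nu\le2\sqrt{\iota\tau}\,V.
\end{equation}

\emph{Step 1: a static comparison run.}
Let all $N$ clients run the round, independently of each other and of $\mathcal S$. At step $t$, given the past, client $i$ draws $(Z_i^t,\hat Z_i^t)$ from an optimal $\mathcal W_1$ coupling of $\mathcal D_i(\theta_i^t)$ and $\mathcal D_i(\ps)$. Optimal couplings can be chosen measurably in their marginals \cite[Corollary 5.22]{villani}. The variables $\hat Z_i^t$ are then independent, with laws $\mathcal D_i(\ps)$.

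Let $u_i^t:=\theta_i^t-\ps$. Let $\hat u_i^t$ be the error of the run that starts at $u$ and uses $\hat Z_i^t$ in place of $Z_i^t$. Let $u^+$ and $\hat u^+$ be the server's errors after the true round and the comparison round.

Assumptions \ref{a2} and \ref{a4} give
\[
|\hat u_i^{t+1}-u|_2\le(1+L\eta_t)\,|\hat u_i^t-u|_2+\eta_tG/\alpha .
\]
Hence, up to and including the end of the round,
\begin{equation}\label{eq:move}
\alpha|\hat u_i^t-u|_2\le e^{L\tau}\tau G\le2\tau G\le4\iota V.
\end{equation}
It follows that $\hat u^+=u-X+X'$, where
\[
X:=\sum_{t\in\mathcal T}\frac{\eta_t}K\sum_{i\in\mathcal S}\nabla\ell(\ps+u;\hat Z_i^t),\qquad|X'|_2\le2L\tau^2G\le4\iota\tau V.
\]
We have $\Ex X=\tau\nabla f(\ps+u;\ps)$, so $\langle\Ex X,u\rangle\ge\tau\|u\|^2$ by Assumption~\ref{a1}.

For fixed $t$, the vectors $n_i:=\nabla\ell(\ps;\hat Z_i^t)$ are independent and satisfy $\sum_ip_i\Ex n_i=0$. Consider the expected inner product of the vectors in two different positions of the cohort. In Scheme I it is $\Ex\|\sum_ip_in_i\|^2\le\sigma^2\sum_ip_i^2$. In Scheme II it is $-\sum_i\|\Ex n_i\|^2/(N(N-1))\le0$. In both cases $|\frac1K\sum_{i\in\mathcal S}n_i|_2\le\sigma\sqrt\nu$, so $|X|_2\le2\sqrt{\iota\tau}V$ by \eqref{eq:small}. Therefore
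\[
\Ex\|\hat u^+\|^2\le(1-2\tau)\|u\|^2+8\iota\tau V^2+(6\sqrt{\iota\tau}\,V)^2=(1-2\tau)\|u\|^2+2\omega\tau V^2.
\]
Let $\xi:=\Ex[V(\hat u^+)\mid\mathcal S]/V$. By \eqref{eq:move}, Jensen's inequality and $\sqrt{1+y}\le1+y/2$,
\begin{equation}\label{eq:xi}
1-\omega\le\xi\le1+\omega,\qquad\Ex\xi\le1-(1-\omega)\tau+\tau a^2/V^2.
\end{equation}

\emph{Step 2: distance between the two runs.}
Fix $i$, and let $d_t:=\Ex\|u_i^t-\hat u_i^t\|$ and $U:=(1+4\iota)V$. By \eqref{eq:move}, $\Ex\|\hat u_i^t\|\le U$. The coupling then gives $L\,\Ex\|Z_i^t-\hat Z_i^t\|\le\lambda_i(U+d_t)$, so
\[
d_{t+1}\le(1+L\eta_t)d_t+\frac{\lambda_i\eta_t}\alpha(U+d_t).
\]
Let $P_t$ and $\Pi_t$ be the products of $1+L\eta_j$ and of $1+\lambda_i\eta_j/\alpha$, respectively, over the steps $j<t$ of this round. Since $1+P_t(\Pi_t-1)\le P_{t+1}\Pi_t$, induction gives $d_t\le UP_t(\Pi_t-1)$. Moreover $UP_t\le e^{5\iota}V\le(1+\omega)V$. Consequently,
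\[
\Ex\big[\|u^+-\hat u^+\|\mid\mathcal S\big]\le(1+\omega)VY,\qquad
Y:=\sum_{i\in\mathcal S}\frac\alpha K\Big[\prod_{t\in\mathcal T}\Big(1+\frac{\lambda_i\eta_t}\alpha\Big)-1\Big].
\]

\emph{Step 3: the fractional moment.}
Apply Jensen's inequality conditionally on $\mathcal S$. Since $(1+\omega)/\xi\ge1$,
\begin{align*}
V^{-s}\,\Ex[V(u^+)^s\mid\mathcal S]&\le(\xi+(1+\omega)Y)^s=\xi^s+\xi^s\varphi\Big(\frac{1+\omega}\xi Y\Big)\\
&\le\xi^s+(1+\omega)\xi^{s-1}\varphi(Y)\le1+s(\xi-1)+\chi\varphi(Y).
\end{align*}
Client $i$ appears in $\mathcal S$ an expected $Kp_i$ times, so subadditivity gives $\Ex\varphi(Y)\le s\overline g$. Combining this with \eqref{eq:xi} and $a^2V^{s-2}\le a^s$, we get
\[
\Ex V(u^+)^s\le\big(1+s[\chi\overline g-(1-\omega)\tau]\big)V^s+s\tau a^s.
\]
Finally, use $1+y\le e^y$ and $a_{r+1}\le a_r$, and average over the history.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
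(a) Monotonicity is clear, and the pointwise bound follows from $\varphi(y)\le sy$. For $2\le j\le E$ and $c>0$, integration by parts and the substitution $y=cx^j$ give
\[
\frac1s\int_0^\infty\varphi(cx^j)\frac{dx}{x^2}=c^{1/j}\int_0^\infty y^{-1/j}(1+y)^{s-1}dy=c^{1/j}\,\mathrm B\Big(1-\frac1j,\frac1j-s\Big).
\]
The boundary terms vanish because $j\ge2$ and $sj<1$. Take $c=\binom Ej/n$ and sum over $j$.

(b) With $x:=\lambda\eta_{rE}/\alpha$, we have
\[
\prod_{t\in\mathcal T_r}\Big(1+\frac{\lambda\eta_t}\alpha\Big)-1\le\frac{\lambda\tau_r}\alpha+\sum_{j=2}^E\binom Ejx^j.
\]
Apply subadditivity, and use $\varphi(y)\le sy$ on the first term.

(c) Here $\lambda\tau_r\le Ex\le\omega x^E$. The right side of the last display is thus at most $(1+\omega)\sum_{j\ge2}\binom Ejx^j$. Apply $\varphi((1+\omega)y)\le(1+\omega)\varphi(y)$ and subadditivity.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:low}

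\subsection{Additional Notation}

Recall that $\mu=1$, and let $\alpha=1$. The instance $\mathcal H(\lambda,p)$ has equally weighted clients. A fraction $p$ of them are \emph{sensitive}, with $\lambda_i=\lambda$, and the others have $\lambda_i=0$. We set
\[
\ell(\theta;Z)=\tfrac12\theta^2-L\theta Z,\qquad\mathcal D_i(\theta)=\mathcal N(\lambda_i\theta/L,\ \sigma_0^2/L^2),\qquad\bth^0=D.
\]
The \emph{noiseless} version has $\sigma_0=0$, and the \emph{noisy} version has $\sigma_0=\sigma$. If $p\lambda\le\rho$, both lie in $\mathcal P$ and have $\ps=0$.

A local step multiplies $\theta$ by $1-\eta_t+\lambda_i\eta_t$ and adds independent $\mathcal N(0,\eta_t^2\sigma_0^2)$ noise. Given the cohorts, round $r$ therefore multiplies the server's model by
\[
m_r:=\frac1K\sum_{i\in\mathcal S_r}\prod_{t\in\mathcal T_r}(1-\eta_t+\lambda_i\eta_t)
\]
and adds independent centered Gaussian noise.

Fix an admissible schedule. Let $b_r:=\eta_{rE+E-1}$ be the last step size of round $r$, and let $b_{-1}:=\eta_0$. Note that $Eb_r\le1/2$ and $b_r\le1/4$. The \emph{mass} of a set of rounds is the sum of $Eb_r$ over that set, and $H$ is the mass of all $R$ rounds. The rounds with $b_r\le z$ form a final segment of the run, and their mass is at most $Tz$. Put
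\[
w_r:=\log\Big(1+\frac{(1+\lambda b_r)^E-1}K\Big).
\]
Let $X_r$ be the indicator that $\mathcal S_r$ contains a sensitive client. In both schemes, the $X_r$ are i.i.d.\ with mean $h\ge1-(1-p)^K\ge1-e^{-Kp}$.

For parameters $\delta\in(0,1/4)$ and $\Lambda>1$, define
\[
\phi_\Lambda:=\phi\,\mathbf 1_{[1/\Lambda,\Lambda]},\qquad c_\Lambda:=\int_0^\infty\phi_\Lambda(x)\frac{dx}x,\qquad\rho':=(1-\delta)\rho,\qquad\overline z:=\delta/k,
\]
\[
M(z):=\sum_{r:\,b_r\le z}Eb_r,\qquad J(z):=\sum_{r:\,b_r\le z}Eb_r\,\phi_\Lambda(\Lambda b_r/z).
\]
Then $c_\Lambda\uparrow c_E$ as $\Lambda\to\infty$. We write $\mathcal H(\lambda)$ for $\mathcal H(\lambda,p)$ with $p=\lfloor\rho N/\lambda\rfloor/N$, where $N\ge\max\{K,8\lambda/(\delta\rho)\}$ is arbitrary. In this instance,
\[
(1-\delta/8)\rho/\lambda\le p\le\rho/\lambda.
\]
Below, ``large $K$'' means that $K$ exceeds a constant that does not depend on $T$, on $z$ or on the schedule.

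\subsection{Key Lemmas}

\begin{lemma}[Round Multipliers]\label{lem:mult}
We have $m_r\ge(1-Eb_{r-1})e^{X_rw_r}$. For every $0\le r_0\le R$,
\[
\sum_{r=r_0}^{R-1}\log m_r\ge-\log2-\sum_{r=r_0}^{R-1}\frac{Eb_r}{1-b_r}+\sum_{r=r_0}^{R-1}X_rw_r.
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $\mathcal R$ be a set of rounds on which $w_r\le\overline w$, and let $W:=h\sum_{r\in\mathcal R}w_r$. For every $\omega\in(0,1)$, with probability at least $0.9$,
\[
\sum_{r\in\mathcal R}X_rw_r\ge(1-\omega)W-3\overline w/\omega .
\]
\end{lemma}

\begin{lemma}[Amplification at One Scale]\label{lem:amp}
There is $c_0=c_0(\delta,\Lambda,E)$ such that the following holds for large $K$ and every $z\in(0,\overline z]$. In $\mathcal H(\lambda)$ with $\lambda=\Lambda K^{1/E}/z$, with probability at least $0.9$,
\[
\sum_{r:\,b_r\le z}X_rw_r\ge\rho'\big(M(z)+kJ(z)\big)-c_0.
\]
\end{lemma}

\begin{lemma}[Noise Floor]\label{lem:floor}
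There is $c_1>0$, depending only on $\sigma$ and $E$, such that the following holds for large $K$ and every $z\in(0,1]$. In a noisy instance, with probability at least $0.9$ conditionally on the cohorts,
\[
(\bth^T)^2\ge\frac{c_1z}K\prod_{r:\,b_r\le z}m_r^2 .
\]
\end{lemma}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Proposition \ref{prop:inf}]
Use the noiseless $\mathcal H(\lambda)$ with $\lambda$ large. We have $X_0=1$ with probability at least $p\ge\rho/(2\lambda)$. On that event, Lemma~\ref{lem:mult} gives $\bth^T\ge2^{-R}D(\lambda b_0)^E/K$. So $\Ex|\bth^T|^s$ is at least a positive constant times $\lambda^{sE-1}$, which is unbounded in $\lambda$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:long}]
Let $K$ be large and $T>1/\overline z$. Let $\mathcal E$ be the worst-case median squared error of the given schedule, and put $\Delta:=1+\delta-\rho'\in(0,2)$. For $b_r\le\overline z$ we have $1/(1-b_r)\le1+\delta$. The events of Lemmas \ref{lem:amp} and \ref{lem:floor} hold together with probability at least $0.81$. Combining them with Lemma~\ref{lem:mult} gives
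\begin{equation}\label{eq:each}
\log(T\mathcal E)\ge\log(Tz)+2\big[\rho'kJ(z)-\Delta M(z)\big]-\log K-C\qquad\text{for every }z\in(0,\overline z],
\end{equation}
where $C$ does not depend on $K$, $T$, $z$ or the schedule.

Set $A:=(1-\delta)\rho'c_\Lambda k/\Delta$. We average \eqref{eq:each} over $z\in[1/T,\overline z]$, with density proportional to $z^{-1-1/A}$. Up to normalization, a round with $b_r=b\in[1/T,\overline z]$ contributes to the average of the bracket the amount
\[
Eb\int_b^{\overline z}\big(\rho'k\,\phi_\Lambda(\Lambda b/z)-\Delta\big)z^{-1/A}\frac{dz}z.
\]
We claim that this is non-negative for large $K$. If $\Lambda^2b\ge\overline z$, then $\Lambda b/z\in[1/\Lambda,\Lambda]$ on the whole range. The function $\phi$ has a positive minimum there, so the integrand is positive. If $\Lambda^2b<\overline z$, the integral is at least
\[
b^{-1/A}\big(\rho'kc_\Lambda\Lambda^{-2/A}-\Delta A\big),
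\]
which is non-negative once $\Lambda^{-2/A}\ge1-\delta$. This proves the claim.

The rounds with $b_r>\overline z$ do not contribute, and those with $b_r<1/T$ have mass at most $1$. So the average of the bracket is at least $-2$.

Under the averaging measure, $\log(Tz)$ is an exponential variable of mean $A$, conditioned to be at most $\log(T\overline z)$. Its mean tends to $A$ as $T\to\infty$. All of these bounds are uniform over schedules, so
\[
\liminf_{T\to\infty}\log(T\mathcal E_T(K))\ge A-\log K-C-4.
\]
Divide by $k$ and let $K\to\infty$. Finally, $A/k\to c_E\rho/(1-\rho)$ as $\delta\downarrow0$ and $\Lambda\uparrow\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:burn}(ii)]
Since $1-e^{-\zeta/c_E}<\rho$, we can fix $\delta$ and $\Lambda$ with
\begin{equation}\label{eq:choice}
\rho'(1-2\delta)\ge(1+2\delta)(1-e^{-\zeta/c_\Lambda}).
\end{equation}
We use noiseless instances, in which $\bth^T=D\prod_rm_r$. By Lemma~\ref{lem:mult}, it suffices to find $\lambda$ such that, in $\mathcal H(\lambda)$,
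\begin{equation}\label{eq:goal}
\sum_rX_rw_r\ge\sum_r\frac{Eb_r}{1-b_r}-\max\{2,c_0\}\quad\text{with probability at least }0.9 .
\end{equation}
The sum on the right is at most $2H$. If $H\le1$, then \eqref{eq:goal} holds for $\lambda=K$. So assume $H>1$, and put $z_1:=\delta/T$ and $z_2:=\overline z/\Lambda^2$.

\emph{Case 1: the rounds with $b_r>z_2$ have mass at least $\delta H$.}
Take $\lambda=\rho K/4$. Then $Kp\ge3$, so $h\ge0.95$. For the rounds in question, $x_r:=\rho kb_r/4$ lies in $[\rho\delta/(4\Lambda^2),k]$, and
\[
w_r\ge\log(1+x_r^E)=Eb_r\cdot\tfrac\rho4\,k\phi(x_r).
\]
The minimum of $k\phi$ on this interval tends to infinity with $K$. Indeed, $\phi$ has a positive minimum on $[\rho\delta/(4\Lambda^2),e]$, and $\phi(x)\ge(\log x)/x\ge(\log k)/k$ on $[e,k]$. Hence $\sum_rw_r\ge4H$ for large $K$. Markov's inequality, applied to $\sum_r(1-X_r)w_r$, shows that $\sum_rX_rw_r\ge\frac12\sum_rw_r\ge2H$ with probability at least $0.9$. This gives \eqref{eq:goal}.

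\emph{Case 2: those rounds have mass less than $\delta H$.}
For large $K$ we then have $\sum_rEb_r/(1-b_r)\le(1+2\delta)H$. The rounds with $b_r<z_1$ have mass at most $\delta\le\delta H$. So the rounds with $b_r\in[z_1,z_2]$ have mass at least $(1-2\delta)H$. In particular, $z_1<\overline z$.

Let $A:=kc_\Lambda$. Every $b\in[z_1,z_2]$ has $\Lambda^2b\le\overline z$, and therefore
\[
\int_b^{\overline z}\big(1+k\phi_\Lambda(\Lambda b/z)\big)z^{1/A}\frac{dz}z\ge A(\overline z^{1/A}-b^{1/A})+Ab^{1/A}=A\overline z^{1/A}.
\]
Multiplying by $Eb$ and summing over these rounds gives
\[
\int_{z_1}^{\overline z}\big(M(z)+kJ(z)\big)z^{1/A}\frac{dz}z\ge(1-2\delta)HA\overline z^{1/A}.
\]
On the other hand, $z_1/\overline z=k/T\ge e^{-\zeta k}$, so
\[
\int_{z_1}^{\overline z}z^{1/A}\frac{dz}z\le A\overline z^{1/A}(1-e^{-\zeta/c_\Lambda}).
\]
By \eqref{eq:choice}, some $z\in[z_1,\overline z]$ therefore satisfies $\rho'(M(z)+kJ(z))\ge(1+2\delta)H$. Lemma~\ref{lem:amp} at this $z$ gives \eqref{eq:goal}.

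In all cases $\lambda\le\max\{K,\Lambda K^{1/E}T/\delta\}$, which proves the statement about $N$.
\end{proof}

\begin{proof}[Lower bound in Theorem \ref{thm:mom}]
For $q\ge E$ the bound is $T\ge E$, so let $1<q<E$. We use noiseless instances. By Lemma~\ref{lem:mult}, it suffices to find a constant $c>0$ with the following property for large $K$: whenever $T\le cK^\vartheta$, some instance in $\mathcal P_q$ has $\sum_rX_rw_r\ge2H-\mathcal O(1)$ with probability at least $0.9$. This is immediate if $H\le1$, so assume $H>1$.

Let $z$ range over the powers of two in $[1/(4T),1/8]$, and let $H_z$ be the mass of the rounds with $b_r\in(z,2z]$. The remaining rounds have $b_r\le1/(2T)$, so $\sum_zH_z\ge H/2$.

For each $z$, take $\lambda=e^8K^{1/E}/z$ and a rational $p\in[Q\lambda^{-q}/2,Q\lambda^{-q}]$. For large $K$ we have $p\lambda\le\rho$, so $\mathcal H(\lambda,p)\in\mathcal P_q$. There are at least $H_z/(2Ez)$ rounds with $b_r\in(z,2z]$, and each of them has
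\[
8E\le w_r\le\overline w:=E\log(2+2e^8).
\]
Let $W_z$ be the quantity $W$ of Lemma~\ref{lem:conc} for these rounds. Then $W_z\ge4hH_z/z$. Since $1/h\le1+1/(Kp)$,
\[
H_z\le\frac{W_z}4\Big(z+\frac z{Kp}\Big)\le\frac{W_z}4\Big(z+\frac{2e^{8q}}Q(zK^\vartheta)^{1-q}\Big).
\]
Summing the two geometric series over $z$, we obtain
\[
\frac H2\le\frac{\max_zW_z}4\Big(\frac14+C(T/K^\vartheta)^{q-1}\Big).
\]
If $T\le cK^\vartheta$ with $c$ small, the last factor is at most $1/2$, so some $W_z$ is at least $4H$. Lemma~\ref{lem:conc} with $\omega=1/2$ then gives $\sum_rX_rw_r\ge2H-6\overline w$ with probability at least $0.9$.
\end{proof}

\subsection{Deferred Proofs of Key Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
We have $1-\eta+\lambda\eta\ge(1-\eta)(1+\lambda\eta)$, and $\eta_t\ge b_r$ on $\mathcal T_r$. Hence
\[
m_r\ge e^{X_rw_r}\prod_{t\in\mathcal T_r}(1-\eta_t).
\]
Since $\eta_t\le b_{r-1}$ on $\mathcal T_r$, the product is at least $(1-b_{r-1})^E\ge1-Eb_{r-1}\ge1/2$. This proves the first claim. For the second, use the bound $1/2$ in round $r_0$, and use $\log(1-b)\ge-b/(1-b)$ in the later rounds.
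\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The sum has mean $W$ and variance at most $\overline wW$. By Chebyshev's inequality, with probability at least $0.9$ it is at least $W-\sqrt{10\overline wW}$. Finally, $\sqrt{10\overline wW}\le\omega W+3\overline w/\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
We have $Kp\le\rho kz/\Lambda\le\delta$. Therefore
\[
h\ge Kp(1-Kp/2)\ge(1-\delta/2)(1-\delta/8)\,\rho K/\lambda .
\]
Consider a round with $0<b_r\le z$, and let $x:=\lambda b_r/K^{1/E}=\Lambda b_r/z\in(0,\Lambda]$. Then $w_r\le E\log(2+\Lambda)$. Keeping only the top-degree term, or only the linear term, of $(1+\lambda b_r)^E-1$ gives
\[
w_r\ge\max\{\log(1+x^E),\ \log(1+Ex/k)\}.
\]
Since $K/\lambda=kb_r/x$ and $\log(1+y)\ge y(1-y)$, for large $K$ we get
\[
\frac K\lambda w_r\ge Eb_r\max\{k\phi(x),\ 1-E\Lambda/k\}\ge(1-\delta/8)\,Eb_r\big(1+k\phi_\Lambda(x)\big).
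\]
In the last step we used the first entry of the maximum for $x\ge1/\Lambda$, where $k\phi(x)\ge8/\delta$, and the second entry for $x<1/\Lambda$. Summing over the rounds gives
\[
h\sum_{r:\,b_r\le z}w_r\ge(1-3\delta/4)\,\rho\,\big(M(z)+kJ(z)\big).
\]
Apply Lemma~\ref{lem:conc} with $\omega=\delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:floor}]
Condition on the cohorts, and let $y_r$ be the conditional second moment of $\bth^{rE}$. The last local step of round $r$ alone adds variance at least $\sigma^2b_r^2/K$ to the average. Hence
\[
y_{r+1}\ge m_r^2y_r+\sigma^2b_r^2/K.
\]
Let $\tilde y_r:=(1-Eb_{r-1})^2y_r\le y_r$. By Lemma~\ref{lem:mult} and $Eb_r\le1/2$,
\[
\tilde y_{r+1}\ge(1-Eb_r)^2\Big(\tilde y_r+\frac{\sigma^2b_r^2}K\Big)\ge(1-2Eb_r)\,\tilde y_r+2Eb_r\cdot\frac{\sigma^2b_r}{8EK}.
\]
Put $y_*:=\sigma^2z/(8EK)$. For large $K$ we have $\tilde y_0\ge D^2/4\ge y_*$. The right side above is a convex combination, so the bound $\tilde y_r\ge y_*$ is preserved through every round with $b_r>z$. The remaining rounds then give
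\[
y_R\ge y_*\prod_{r:\,b_r\le z}m_r^2 .
\]

Conditionally, $\bth^T$ is Gaussian, say with mean $g$ and standard deviation $\varsigma$, so that $y_R=g^2+\varsigma^2$. If $|g|\ge4\varsigma$, then with probability at least $0.95$ we have $(\bth^T)^2\ge g^2/4\ge y_R/5$. Otherwise $y_R\le17\varsigma^2$, and the bound on the Gaussian density gives $\Pr(|\bth^T|\le\varsigma/10)\le0.08$. In both cases $(\bth^T)^2\ge y_R/1700$ with probability at least $0.9$.
\end{proof}

\end{document}
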